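# A short proof of the convergence of the generalized Morrison method

Claude

*Autonomous unpublished manuscript*

The paper gives a short proof of Grzegórski's convergence theorem for the generalized Morrison method. The method starts from a lower bound of the optimal value, and each penalty function is minimized globally up to a fixed relative error less than one. One chain of inequalities shows that the shifts and the objective values have a common limit: the larger of the starting bound and the right limit at zero of the perturbation function. The original sufficient conditions for convergence to the optimal value follow, as does the original limit theorem for a small weight $p$.

## 1. Introduction

Most penalty methods approach a constrained minimum by raising the price of infeasibility. In 1968 Morrison [5] kept this price fixed and raised a lower estimate of the optimal value instead. Kowalik, Osborne and Ryan [4] built an algorithm on this idea in 1969. In 1978 Grzegórski [3] extended the method to arbitrary weights and exponents, to inexact minimization, and to the following general problem.

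**Problem 1.** Given $F\colon X\to\mathbb R$ and $G\colon X\to[0,\infty)$ such that $Q=\{x\in X: G(x)=0\}$ is non-empty, find

$$D=\inf_{x\in Q}F(x),$$

a real lower bound $M_0\le D$ being known.

The method produces points $x_k$, shifts $M_k$ and penalty functions $I_k$, all defined in Section 2. Put

$$h(t)=\inf\{F(x): G(x)\le t\},\quad t\ge0,\qquad H=\lim_{t\to0+}h(t). \tag{1}$$

The perturbation function $h$ is non-increasing, so $-\infty\le h(t)\le H\le h(0)=D$ for $t>0$.

The main result of [3] is the convergence of the method. It is stated there in three parts, as Theorems 1–3:

- **(A)** $M_k\le D$, $I_k(x_k)\to0$, $G(x_k)\to0$, and $\lim F(x_k)=\lim M_k$.
- **(B)** This limit is $D$ if $h$ is right continuous at $0$.
- **(C)** In a reflexive Banach space, under weak lower semicontinuity and a condition at infinity, the limit is $D$ and the $x_k$ cluster weakly at a minimizer. They converge weakly to it if it is unique.

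The proof in [3] compares $M_k$ with $D$, which need not be the limit. We compare $M_k$ with $H$. The upper and lower estimates then meet, and the argument shortens in three places.

1. Parts (A) and (B) become one chain of inequalities. It also gives the converse of (B) when $M_0<D$.
2. Part (C) needs neither the generalized Weierstrass theorem nor an argument by contradiction.
3. The limit theorem for $p\to0+$ ([3], Theorem 6) no longer depends on a preliminary monotonicity theorem.

The chain also supplies a step missing from [3]. There, $\lim F(x_k)=\lim M_k$ is inferred from $(F(x_k)-M_k)_+\to0$, which bounds $F(x_k)$ only from above.

The original proof is already elementary, and it is the only one in this generality that I know. I retain Morrison's idea of increasing lower estimates, and from [3] the treatment of the relative error, the use of $h$ as a lower bound, and the standard weak compactness argument. The role of $H$ also has precedents. For convex problems, Estrin and Friedlander ([2], Theorem 5.1) show that the root sought by level-set methods is the dual optimal value, which may lie below the primal one. Dolgopolik [1] relates the convergence of primal-dual penalty methods to the behaviour of the perturbation function at zero. Vasil'ev's "method of loaded functions" ([6], cited from memory) treats iterations of Morrison's type as a search for the least root of the minimized penalty. What is offered here is the shorter, complete proof obtained by taking this point of view.

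## 2. Convergence of the shifted penalty method

Until Theorem 2, $X$ is an arbitrary set. Fix $p>0$, $r>0$ and $0\le\varepsilon<1$. Write $a_+=\max\{a,0\}$, also for $a=-\infty$. For a real shift $M$ let

$$I(x)=p\,(F(x)-M)_+^r+G(x), \tag{2}$$

and let $I_k$ denote this function for $M=M_k$. As in [3], we consider any sequences $x_k$, $M_k$, $k=0,1,2,\dots$, such that

$$I_k(x_k)\le(1+\varepsilon)\inf_X I_k, \tag{3}$$

$$M_{k+1}=M_k+\{(1-\varepsilon)\,I_k(x_k)/p\}^{1/r}. \tag{4}$$

One estimate is needed. For $t>0$, taking the infimum of (2) over the points with $G(x)\le t$ gives $\inf_X I\le p\,(h(t)-M)_+^r+t$. Letting $t\to0+$, we obtain

$$\inf_X I\le p\,(H-M)_+^r. \tag{5}$$

The first theorem contains (A) and (B).

**THEOREM 1.** *If $M_0\le D$ and (3), (4) hold, then*

$$M_k\le D\ \text{ for all }k,\qquad \lim_{k\to\infty}I_k(x_k)=\lim_{k\to\infty}G(x_k)=0, \tag{6}$$

$$\lim_{k\to\infty}F(x_k)=\lim_{k\to\infty}M_k=\max\{M_0,H\}\le D. \tag{7}$$

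*In particular, the limit is $D$ if and only if $h$ is right continuous at $0$ or $M_0=D$.*

**Proof.** Since $(1-\varepsilon)(1+\varepsilon)\le1$, relations (3)–(5) give

$$0\le M_{k+1}-M_k\le(H-M_k)_+. \tag{8}$$

Let $M_0\le H$. By (8), the sequence $M_k$ is non-decreasing and never passes $H$. So it converges, and $I_k(x_k)\to0$ by (4). Hence $(F(x_k)-M_k)_+\to0$ and $G(x_k)\to0$. For each $t>0$, the latter gives $F(x_k)\ge h(t)$ for all large $k$. Therefore

$$H\le\liminf_{k\to\infty}F(x_k)\le\limsup_{k\to\infty}F(x_k)\le\lim_{k\to\infty}M_k\le H. \tag{9}$$

Let $M_0>H$. By (8), the sequence $M_k$ is constant, so $I_k(x_k)=0$. Thus $x_k\in Q$ and $D\le F(x_k)\le M_0\le D$ for every $k$. Q.E.D.

The second theorem is (C). By a *solution* we mean a point of $Q$ at which $F=D$.

**THEOREM 2.** *In addition to the assumptions of Theorem 1, let $X$ be a reflexive Banach space and let $F$, $G$ be weakly sequentially lower semicontinuous. Suppose that, for some $R>0$ and $\delta>0$,*

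$$(F(x)-D)_++G(x)\ge\delta\quad\text{whenever }\|x\|\ge R. \tag{10}$$

*Then every subsequence of $x_k$ has a further subsequence converging weakly to a solution; in particular, a solution exists. Moreover, $\lim F(x_k)=\lim M_k=D$. If the solution is unique, the whole sequence $x_k$ converges weakly to it.*

**Proof.** By (6) and (7), the left side of (10) tends to $0$ along $x_k$, so $\|x_k\|<R$ for large $k$. By reflexivity, every subsequence has a further subsequence with a weak limit $x^*$. Semicontinuity gives $G(x^*)=0$, and then

$$D\le F(x^*)\le\lim_{k\to\infty}F(x_k)=\lim_{k\to\infty}M_k\le D.$$

If the solution is unique, all these limits $x^*$ coincide, so the whole sequence converges weakly. Q.E.D.

This completes the proof of (A)–(C). The limit in (7) can indeed be smaller than $D$.

**Example.** Let $X=\mathbb R$, $F(x)=1/(1+x^2)$ and $G(x)=x^2/(1+x^4)$, so that $D=1$ and $H=0$. Take $M_0=-1$ and $0<\varepsilon<1$. If $M_k<0$, then $\inf I_k=p|M_k|^r>0$. Hence a point satisfying (3) exists, and

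$$M_{k+1}\le M_k+(1-\varepsilon^2)^{1/r}|M_k|<0.$$

The iteration is therefore defined for all $k$, and $M_k\to0<D$ by Theorem 1.

**REMARK.** In [3] it is also permitted to use $|F(x)-M|$ in (2). Statements (A)–(C) hold for this variant too, essentially by the argument given there. For $M\le D$, the points of $Q$ give (5) with $D$ in place of $H$. So $M_k$ never passes $D$, and (6) follows as before. Now $F(x_k)-M_k\to0$, and (9) becomes

$$H\le\lim F(x_k)=\lim M_k\le D.$$

This proves (A) and (B), and the proof of Theorem 2 uses only (A). The positive part must be kept in (10), because the Example satisfies $|F(x)-D|\ge1/2$ for $|x|\ge1$.

## 3. Influence of p and r on one step of the method

The same comparison with $H$ describes one exact step with a small weight. Fix $M\le D$. With $I$ as in (2), put

$$d(p,r)=\inf_X I,\qquad M(p,r)=M+\{d(p,r)/p\}^{1/r}.$$

Following [3], choose for each $p$, $r$ a minimizing sequence $y_n$ of $I$ along which $F$ and $G$ have limits $f(p,r)\in[-\infty,\infty)$ and $g(p,r)\in[0,\infty)$. Then

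$$(M(p,r)-M)^r=(f(p,r)-M)_+^r+g(p,r)/p. \tag{11}$$

Theorem 6 of [3] is the case $H=D$ of the next statement.

**THEOREM 3.** *If $M\le H$, then*

$$\lim_{p\to0+}M(p,r)=\lim_{p\to0+}f(p,r)=H,\qquad\lim_{p\to0+}g(p,r)/p=0.$$

**Proof.** Let $t=p\,(H-M)^r+p$. By (5), $G(y_n)\le I(y_n)\le t$ for large $n$. Together with (11) and (5), this gives

$$h(t)\le f(p,r)\le M(p,r)\le H.$$

As $p\to0+$ we have $h(t)\to H$, which proves the first two limits. The third follows from (11). Q.E.D.

**REMARK.** Theorem 5 of [3] was not needed, but it is quickly recovered for every $M\le D$ by the usual comparison of two penalties. The function $M(p,r)$ is non-increasing in $p$, because $d(p,r)/p=\inf_X\{(F-M)_+^r+G/p\}$. By (5), its limit as $p\to0+$ is at most $D$, and $g(p,r)\to0$. For $q>p$, test each of the infima $d(p,r)/p$ and $d(q,r)/q$ on the minimizing sequence of the other, and add. The result is

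$$(1/p-1/q)\,(g(q,r)-g(p,r))\ge0,$$

so $g(q,r)\ge g(p,r)$.

The remaining theorem of [3], Theorem 4, plays no part in the convergence proof. It asserts that $M(p,r)\le M(p,s)$ in each of two cases:

- $r>s$ and $(f(p,s)-M)_+^s\ge1/e$;
- $r<s$ and $d(p,s)/p\le1/e$.

It is not reproved here, since both cases fail as stated.

**Example.** Let $X=\{u,v\}$, with $F(u)=0.5$, $G(u)=0.1$, $F(v)=1$ and $G(v)=0$. Take $M=0$ and $p=1$. For the exponents $1,2,3$ the minimum of $I$ is attained only at $u$, and

$$M(1,2)=0.35^{1/2}<M(1,1)=0.6<M(1,3)=0.225^{1/3}.$$

Since $0.35<1/e<0.5$, the pair $s=1$, $r=3$ contradicts the first case, and the pair $s=2$, $r=1$ contradicts the second.
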